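# A predictor–corrector interior-point method with a cube-root iteration bound under moderate growth of the central path

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a feasible predictor–corrector interior-point algorithm for linear optimization with $n$ variables. It starts near the central path, under the assumptions of Darvay, Illés, Kheirfam and Rigó. Like their method, it never solves more than $O(\sqrt n\,L)$ Newton systems, where $L$ is the logarithm of the required reduction of the duality gap. If no variable on the central path grows by more than a factor $\Gamma\ge1$ when the barrier parameter is halved, it solves only $O((n\Gamma)^{1/3}L\log^3 n)$ systems. The algorithm does not need to know $\Gamma$, and nothing is assumed about the path between two halvings. On an explicit family of problems it halves the barrier parameter with $O(n^{1/3}\log^4 n)$ systems, while every polygonal curve in the small neighborhood of the central path needs $\Omega(\sqrt n/\log n)$ segments. The worst-case bound over all problems remains $O(\sqrt n\,L)$.

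**Keywords** Linear optimization · Predictor–corrector methods · Algebraic equivalent transformation · Iteration complexity

**Mathematics Subject Classification** 90C05 · 90C51

## 1 Introduction

The study of polynomial interior-point algorithms (IPAs) for linear optimization (LO) began with Karmarkar (1984). Renegar (1988) obtained the iteration bound $O(\sqrt n\,L)$, and Mizuno et al. (1993) proved it for a predictor–corrector (PC) method. We refer to Roos et al. (1997) for the general theory. Darvay (2003) derived search directions from an algebraic equivalent transformation (AET) of the centering equation. Using the AET given by $t-\sqrt t$, Darvay et al. (2019) designed a corrector–predictor IPA that needs $O(\sqrt n\log((x^0)^Ts^0/\epsilon))$ iterations. This is the theorem that we strengthen.

The factor $\sqrt n$ has been reduced in several situations. Lee and Sidford (2019) replaced it by the square root of the rank, up to logarithms. Sonnevend et al. (1991) bounded the number of steps by a curvature integral. Allamigeon et al. (2022) bounded it, up to a polynomial factor, by the number of segments needed to trace the central path. These last two bounds are large when the path turns often, as it may (Deza et al. 2008). The exponent $1/3$ is known for flow problems (Christiano et al. 2011; Kathuria et al. 2020) and for quadratic problems with M-matrices (Vladu 2025).

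Two recent preprints concern arithmetic cost, which we do not improve. One (arXiv:2612.24403) takes long steps and recenters by solving a nonlinear fixed-point equation. The other (arXiv:2612.15390) gives a strongly polynomial bound of degree 50, which is preferable when $L$ is a high power of the dimension.

In this paper we count Newton systems. We show that an IPA can pass from the $\mu$-center to the $\mu^+$-center, where $\mu/2\le\mu^+<\mu$, by solving $O((1+\kappa)^{2/3}\log^2(2+\kappa))$ of them. Here

$$\kappa=\frac1\mu\,\big\|(x(\mu^+)-x(\mu))\,(s(\mu^+)-s(\mu))\big\|$$

depends only on the two endpoints, so the turns of the path between them cost nothing. The resulting bound is never of larger order than that of Darvay et al. (2019). It is smaller by a power of $n$ whenever the growth factor $\Gamma$ is at most $n^{1/2-\gamma}$ for a fixed $\gamma>0$; for comparison, $\Gamma\le 2+n/4$ holds for every problem. To our knowledge, no such bound was known for a general constraint matrix.

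Several ingredients come from earlier work. Our AET is the smoothing function of Chen and Harker (1993) and Kanzow (1996). The corrector uses the proximal point method (Rockafellar 1976), which Monteiro and Svaiter (2012) combined with Newton steps. The closest acceleration result is that of Carmon et al. (2020), who obtained the exponent $2/3$ in the initial distance for convex minimization with a locally stable Hessian. Chen et al. (2025) accelerated second-order methods for saddle-point problems, and we recall that related rates have been announced for monotone variational inequalities. We therefore claim no priority for the exponent $2/3$ in the abstract monotone setting. Our contribution is the iteration bound for LO, together with a self-contained corrector that attains it.

Section 2 introduces the problem and the AET, and Sect. 3 describes the algorithm. Its steps are analysed in Sect. 4, and the iteration bound follows in Sect. 5. Section 6 compares the method with path following on an explicit family. Section 7 concludes.

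## 2 Preliminaries

We consider the pair

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $n\ge2$. We assume that a strictly feasible solution exists, and we omit $y$, which is determined by $s$. Operations on vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

For every $\mu>0$ there is a unique strictly feasible pair $(x(\mu),s(\mu))$ with $x(\mu)s(\mu)=\mu e$, and it depends continuously on $\mu$ (Roos et al. 1997). Any two feasible pairs satisfy $(x-x')^T(s-s')=0$.

By an *iteration* we mean the solution of one Newton system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad a\Delta x+a'\Delta s=r\qquad(a,a'>0),\tag{1}$$

together with $O(n)$ scalar operations. We use the neighborhood

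$$\mathcal N(\mu)=\Big\{(x,s)\text{ strictly feasible}:\ \big\|e-\sqrt{xs/\mu}\big\|\le\tfrac12\Big\}.$$

Darvay et al. (2019) start from a point for which $v=\sqrt{x^0s^0/\mu^0}$ lies in the domain $v>e/2$ of their AET and satisfies $\|(v-v^2)/(2v-e)\|\le1/4$. Since $v_i/(2v_i-1)>1/2$, such a point belongs to $\mathcal N(\mu^0)$.

The first lemma compares a feasible pair with the center.

**Lemma 1** *Let $(x,s)$ be strictly feasible, and put $\alpha=x/x(\mu)$, $\beta=s/s(\mu)$ and $v=\sqrt{xs/\mu}$. Then $\|\sqrt\alpha-\sqrt\beta\|=\|e-v\|$. If $(x,s)\in\mathcal N(\mu)$, then*

$$\|\alpha-e\|\le3,\qquad\|\beta-e\|\le3,\qquad e/16\le\alpha,\beta\le4e.$$

*Proof* We have $\alpha\beta=v^2$, and orthogonality gives $(\alpha-e)^T(\beta-e)=0$. Hence $\sum_i(\alpha_i+\beta_i)=\sum_i(1+v_i^2)$. Subtracting $2\sum_iv_i$ proves the identity.

The number $\sqrt{v_i}$ lies between $\sqrt{\alpha_i}$ and $\sqrt{\beta_i}$. In $\mathcal N(\mu)$ we therefore have

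$$\|\sqrt\alpha-e\|\le\|\sqrt\alpha-\sqrt\beta\|+\|\sqrt v-e\|\le2\|e-v\|\le1.$$

Thus $\alpha\le4e$ and $\|\alpha-e\|\le3$, and the same holds for $\beta$. The lower bounds follow from $\alpha\beta\ge e/4$. □

For $\mu^+<\mu$ we put $\xi=x(\mu^+)/x(\mu)$ and $\sigma=s(\mu^+)/s(\mu)$, and define

$$\kappa(\mu,\mu^+)=\|(\xi-e)(\sigma-e)\|,\qquad\Gamma(\mu,\mu^+)=\max\{\|\xi\|_\infty,\|\sigma\|_\infty\}.$$

We call $\Gamma$ the *growth factor*. The quantity $\kappa$ is a two-point analogue of the squared curvature of Sonnevend et al. (1991).

**Lemma 2** *If $\mu^+=2^{-h}\mu$ with $0<h\le1$, then*

$$\kappa\le\frac{nh^2}4,\qquad\kappa^2\le\frac{n\Gamma h^2}4,\qquad\kappa^2\le\|\xi\|^2+\|\sigma\|^2,\qquad\Gamma\le2+\kappa.$$

*Proof* Let $\omega=2^{-h}$ and $q=(\sqrt\xi-\sqrt\sigma)^2$. Lemma 1, applied to the $\mu^+$-center, gives $\|q\|_1=n(1-\sqrt\omega)^2\le nh^2/4$. Since $\xi\sigma=\omega e$,

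$$(\xi-e)(\sigma-e)=(1+\omega)e-\xi-\sigma=(1-\sqrt\omega)^2e-q.$$

The first equality gives the last claim. By the second, $\kappa$ is the norm of $q$ minus its mean, so $\kappa\le\|q\|$. The other claims follow from $\|q\|\le\|q\|_1$, $\|q\|^2\le\|q\|_\infty\|q\|_1$ and $q_i\le\max\{\xi_i,\sigma_i\}$. □

We now describe the AET. Fix a strictly feasible pair $(x,s)$ and a target $\mu^+$, and let $v=\sqrt{xs/\mu^+}$. Let $\mathcal L$ be the null space of $A\operatorname{diag}(x/v)$. Let $Q$ be the symmetric orthogonal matrix that equals $I$ on $\mathcal L$ and $-I$ on $\mathcal L^\perp$.

We represent a pair $(x',s')$ by $\bar x=vx'/x$ and $\bar s=vs'/s$, so that $\bar x\bar s=x's'/\mu^+$. The linear constraints read $\bar x-v\in\mathcal L$ and $\bar s-v\in\mathcal L^\perp$, or equivalently

$$\bar x-\bar s=Q(\bar x+\bar s-2v).\tag{2}$$

With $\varphi(t)=\sqrt{t^2+4}$, the conditions $\bar x\bar s=e$ and $\bar x,\bar s>0$ are equivalent to $\bar x+\bar s=\varphi(\bar x-\bar s)$. If $(\bar x^*,\bar s^*)$ represents the $\mu^+$-center, then $z^*=\bar x^*-\bar s^*$ is therefore a zero of

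$$F(z)=z-Q(\varphi(z)-2v).$$

Every $z\in\mathbb R^n$ yields a solution of (2), namely

$$\bar x(z)=\tfrac12(\varphi(z)+z-F(z)),\qquad\bar s(z)=\tfrac12(\varphi(z)-z+F(z)),$$

and

$$\bar x(z)\bar s(z)-e=\tfrac12zF(z)-\tfrac14F(z)^2.\tag{3}$$

If the norm of (3) is at most $1/2$, then $\bar x(z)$ and $\bar s(z)$ have positive product and positive sum. In that case they represent a point of $\mathcal N(\mu^+)$.

For $t>0$ and $w\in\mathbb R^n$ we define a regularized map and a proximity measure by

$$H_{t,w}(z)=F(z)+t(z-w),\qquad\delta(z;t,w)=\frac{\|H_{t,w}(z)\|}{t}.$$

**Lemma 3** *(i) The map $F$ is 2-Lipschitz and monotone. Consequently, $(H_{t,w}(z)-H_{t,w}(z'))^T(z-z')\ge t\|z-z'\|^2$.*

*(ii) The map $H_{t,w}$ has a unique zero $\zeta(t,w)$, and $\|z-\zeta(t,w)\|\le\delta(z;t,w)$ for every $z$.*

*(iii) Let $M$ be monotone with $M(z^\circ)=0$. If $M(z')+a(z'-p)=0$ for some $a>0$, then $\|z'-p\|\le\|z^\circ-p\|$.*

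*Proof* The map $z\mapsto Q(\varphi(z)-2v)$ is 1-Lipschitz, which proves (i). The zeros of $H_{t,w}$ are the fixed points of the contraction $z\mapsto(Q(\varphi(z)-2v)+tw)/(1+t)$, and the estimate in (ii) follows from (i). In (iii), monotonicity gives $(z'-p)^T(z'-z^\circ)\le0$, that is, $\|z'-p\|^2\le(z'-p)^T(z^\circ-p)$. □

## 3 Predictor–corrector algorithm

The Newton step for $H=H_{t,w}$ replaces $z$ by $z+\Delta$, where

$$(1+t)\Delta-Q(\varphi'(z)\Delta)=-H(z).\tag{4}$$

To compute it, we solve

$$d_x\in\mathcal L,\qquad d_s\in\mathcal L^\perp,\qquad((1+t)e-\varphi'(z))\,d_x+((1+t)e+\varphi'(z))\,d_s=-\varphi'(z)H(z)$$

and set $\Delta=(d_x-d_s-H(z))/(1+t)$. Then $\varphi'(z)\Delta=d_x+d_s$, which gives (4). Since $|\varphi'|<1$, this is a scaled system of type (1). A product with $Q$, and hence an evaluation of $F$, also costs one such system.

Figure 1 gives the procedure LongStep, which moves from $\mathcal N(\mu)$ to $\mathcal N(\mu^+)$. Its predictor $\hat z$ is the difference of the classical scaled Newton directions for the target $\mu^+$. Its corrector follows the zeros of $H_{\lambda,\hat z}$ while $\lambda$ is repeatedly halved. After each halving, Accelerate restores proximity by proximal steps. Each proximal step is guessed by linear extrapolation and then computed by Track.

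---

**Track**$(t,w,p,\eta)$

1. Set $z:=p$ and $r:=\max\{t,\|H_{t,w}(p)\|\}$.
2. While $r>t$: set $a:=\|z-p\|$ and $r:=\max\{t,\frac{1+a}{2+a}r\}$; take a Newton step for $H_{r,w(r)}$, where $w(r)=(tw+(r-t)p)/r$.
3. While $\delta(z;t,w)>\eta$: take a Newton step for $H_{t,w}$.
4. Return $z$.

**Accelerate**$(z,\lambda,w)$

1. Set $D:=\delta(z;\lambda,w)$, $N:=\lceil D^{2/3}\rceil$ and $z_{-1}:=z_0:=z$.
2. For $l=0,\dots,N-1$ set
$$z_{l+1}:=\text{Track}\Big((N+1)\lambda,\ \frac{w+Nz_l}{N+1},\ 2z_l-z_{l-1},\ \frac1{6N^2}\Big).$$
3. Return $z_N$.

**LongStep**$(x,s,\mu^+)$

1. Set $\hat z:=Q(v^{-1}-v)$, $z:=\hat z$ and $\lambda:=\max\{1,\|F(\hat z)\|\}$.
2. While $\|\bar x(z)\bar s(z)-e\|>1/2$:
   - set $\lambda:=\lambda/2$;
   - while $\delta(z;\lambda,\hat z)>2$, set $z:=\text{Accelerate}(z,\lambda,\hat z)$;
   - take one Newton step for $H_{\lambda,\hat z}$.
3. Return $(x\bar x(z)/v,\ s\bar s(z)/v)$.

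---

**Fig. 1** The long step and its subroutines

A *main iteration* moves from $\mathcal N(\mu)$ to $\mathcal N(\mu/2)$. The best step length is unknown, so it tries several lengths together. Let $\ell=\lceil\log_2\sqrt n\rceil$ and $K=2^\ell$, and let the index $j\in\{0,\dots,K\}$ stand for the parameter $2^{-j/K}\mu$.

For $0\le i\le\ell$, the *blocks of level $i$* are the intervals $[r2^i,(r+1)2^i]\subseteq[0,K]$ with integer $r$. A *run* on a block is an execution of LongStep from its left endpoint to its right endpoint. We write $\kappa(I)$ and $\Gamma(I)$ for the values of $\kappa$ and $\Gamma$ at the endpoints of a block $I$. Figure 2 states the algorithm.

---

**Input:** $\epsilon>0$ and $(x^0,s^0)\in\mathcal N(\mu^0)$, where $\mu^0=(x^0)^Ts^0/n$.

Set $(x,s,\mu):=(x^0,s^0,\mu^0)$. While $x^Ts>\epsilon$, perform the following main iteration.

1. Set $j:=0$. At each level, open a run from $(x,s)$ on the block containing $[0,1]$.
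2. Work in *cycles*. A cycle gives $\ell$ iterations to level 0, and then one iteration to each of the levels $1,\dots,\ell$.
3. Whenever a run finishes, let $(x,s)$ be its output and let $j$ be the right endpoint of its block.
   - If $j=K$, set $\mu:=\mu/2$ and end the main iteration.
   - Otherwise, at each level whose block does not contain $[j,j+1]$, replace the run by a run from $(x,s)$ on the block that does.

---

**Fig. 2** The algorithm

Any two blocks are nested or have disjoint interiors. Hence every block opened in Step 3 has left endpoint $j$, and the new runs are well defined.

## 4 Analysis of the algorithm

In Sects. 4.1–4.3 we assume that $(x,s)\in\mathcal N(\mu)$ and $\mu/2\le\mu^+<\mu$, and we write $\kappa=\kappa(\mu,\mu^+)$. In particular, $e/2\le v\le3e/\sqrt2$, so $v+v^{-1}\le3e$.

### 4.1 The predictor step

The error of the predictor is controlled by $\kappa$.

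**Lemma 4** *Let $R=\|z^*-\hat z\|$. Then $R\le28\kappa+60$ and $\|z^*\|_\infty\le R+3$.*

*Proof* Put $\pi=(\bar x^*-v)(\bar s^*-v)$. From $\bar x^*\bar s^*=e$ we get

$$\bar x^*+\bar s^*=v+v^{-1}-\pi/v.$$

By (2), $z^*-\hat z=-Q(\pi/v)$, so $R=\|\pi/v\|$. The second claim now follows from $|z^*|\le\bar x^*+\bar s^*$.

With $\alpha=x/x(\mu)$ and $\beta=s/s(\mu)$ we have $\pi=(\mu/\mu^+)(\xi-\alpha)(\sigma-\beta)$. Thus $R\le4\|(\xi-\alpha)(\sigma-\beta)\|$. We expand

$$(\xi-\alpha)(\sigma-\beta)=(\xi-e)(\sigma-e)-(\alpha-e)(\sigma-e)-(\beta-e)(\xi-e)+(\alpha-e)(\beta-e).$$

By Lemma 2, $\|\xi-e\|_\infty$ and $\|\sigma-e\|_\infty$ are at most $1+\kappa$. By Lemma 1, the norm of the right-hand side is then at most $\kappa+6(1+\kappa)+9=7\kappa+15$. □

### 4.2 The corrector step

Newton's method converges quadratically in a region whose description is independent of $t$ and $n$.

**Lemma 5** *If $\delta=\delta(z;t,w)\le2$, then the Newton step satisfies $\delta(z+\Delta;t,w)\le\delta^2/4$.*

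*Proof* Write $\varphi_i=\varphi(z_i)$, $\varphi_i'=\varphi'(z_i)$ and $S=\sum_i(1-\varphi_i'^2)\Delta_i^2$. We multiply (4) by $\Delta^T$ and use

$$\Delta^TQ(\varphi'(z)\Delta)\le\tfrac12\|\Delta\|^2+\tfrac12\|\varphi'(z)\Delta\|^2.$$

This gives $t\|\Delta\|^2+S/2\le t\delta\|\Delta\|$. Hence $\|\Delta\|\le\delta\le2$ and $S\le t\delta^2/2$.

By (4), $H_{t,w}(z+\Delta)=-Q\rho$, where $\rho=\varphi(z+\Delta)-\varphi(z)-\varphi'(z)\Delta$. Since $\varphi_i\varphi_i'=z_i$,

$$\rho_i=\frac{(1-\varphi_i'^2)\Delta_i^2}{\varphi(z_i+\Delta_i)+\varphi_i+\varphi_i'\Delta_i}.$$

The denominator is at least $2+2-2=2$. Therefore $\|\rho\|\le\|\rho\|_1\le S/2\le t\delta^2/4$. □

The cost of Track is essentially linear in the error of its initial guess.

**Lemma 6** *Let $E=\|\zeta(t,w)-p\|$ and $0<\eta<1$. Then Track returns a point with $\delta(z;t,w)\le\eta$ after*

$$O\big((1+E)\log(2+E+E/t)+\log(1/\eta)\big)$$

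*iterations.*

*Proof* Write $H^r=H_{r,w(r)}$, so that $H^r(z)=H_{t,w}(z)+(r-t)(z-p)$. We claim that $\|H^r(z)\|\le r$ before and after every pass of Step 2. This holds initially. If a pass replaces $r$ by $r'$, then $r(1+a)\le r'(2+a)$, and so

$$\|H^{r'}(z)\|\le r+(r-r')a\le2r'.$$

Lemma 5 restores the claim.

At the start of a pass, Lemma 3(iii) shows that the zero of $H^r$ is within $E$ of $p$. Lemma 3(ii) then gives $a\le E+1$. Thus every pass except the last multiplies $r$ by at most $1-1/(E+3)$. Initially $r\le\max\{t,(2+t)E\}$ by Lemma 3(i), which bounds the number of passes as required.

Step 3 starts with $\delta\le1$, and each of its Newton steps divides $\delta$ by at least 4. □

The next lemma is the source of the exponent $2/3$. The second differences of a proximal sequence have a small sum of squares, so linear extrapolation is accurate on average.

**Lemma 7** *If $D=\delta(z;\lambda,w)>2$, then Accelerate returns a point with $\delta(z_N;\lambda,w)\le3D/4$ after $O(D^{2/3}\log(D+D/\lambda))$ iterations.*

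*Proof* We have $N\ge2$. Put $G=H_{\lambda,w}$ and $\eta=1/(6N^2)$. For $u\in\mathbb R^n$ let

$$T(u)=\zeta\Big((N+1)\lambda,\frac{w+Nu}{N+1}\Big).$$

This is the zero of the map $z\mapsto G(z)+N\lambda(z-u)$.

For two points $u,u'$, write $f=T(u)-T(u')$ and $g=u-u'$. Lemma 3(i) gives $\lambda\|f\|^2\le N\lambda(g-f)^Tf$, that is, $(N+1)\|f\|^2\le Nf^Tg$. Consequently,

$$\|f\|\le\frac N{N+1}\|g\|,\qquad\|f-g\|^2\le\|g\|^2-\|f\|^2.\tag{5}$$

Consider the exact sequence $u_{-1}=u_0=z$, $u_{l+1}=T(u_l)$, and put $d_l=u_l-u_{l-1}$. Lemma 3(ii) gives $\|d_1\|\le D/(N+1)$. Applying (5) to consecutive terms, and recalling that $d_0=0$, we obtain

$$N\|d_N\|\le\Big(\frac N{N+1}\Big)^ND\le\frac D2,\qquad\sum_{l=0}^{N-1}\|d_{l+1}-d_l\|^2\le2\|d_1\|^2.\tag{6}$$

By the Cauchy–Schwarz inequality and $D\le N^{3/2}$,

$$\sum_{l=0}^{N-1}\|d_{l+1}-d_l\|\le\sqrt{2N}\,\frac DN\le\sqrt2\,N.$$

Lemmas 6 and 3(ii) give $\|z_{l+1}-T(z_l)\|\le\eta$. Since $T$ is 1-Lipschitz, $\|z_l-u_l\|\le l\eta$ for $0\le l\le N$. The errors of the guesses passed to Track therefore satisfy

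$$E_l=\|T(z_l)-2z_l+z_{l-1}\|\le\|d_{l+1}-d_l\|+4N\eta.$$

Hence $\sum_lE_l\le3N$. Summing the bound of Lemma 6 over the $N$ calls proves the claim on the number of iterations.

Finally, the last call ensures $\|G(z_N)+N\lambda(z_N-z_{N-1})\|\le(N+1)\lambda\eta$. By (6),

$$\delta(z_N;\lambda,w)\le(N+1)\eta+N(\|d_N\|+2N\eta)\le\frac D2+\frac12\le\frac{3D}4.\qquad\square$$

### 4.3 The cost of a long step

We now combine the predictor with the corrector.

**Lemma 8** *LongStep returns a point of $\mathcal N(\mu^+)$ after $O((1+\kappa)^{2/3}\log^2(2+\kappa))$ iterations.*

*Proof* Whenever the stopping test is made, we have $\delta(z;\lambda,\hat z)\le1$. This is true initially, and later it follows from Lemma 5. By Lemma 3(ii) and (iii), $\|z-\hat z\|\le R+1$ at these moments. Together with Lemma 4, this yields

$$\|F(z)\|\le\lambda(R+2),\qquad\|z\|_\infty\le\|z^*\|_\infty+2R+1\le3(R+2).$$

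By (3),

$$\|\bar x(z)\bar s(z)-e\|\le\tfrac32\lambda(R+2)^2+\tfrac14\lambda^2(R+2)^2.$$

The procedure therefore stops at the latest when $\lambda\le1/(4(R+2)^2)$. The initial value of $\lambda$ is at most $\max\{1,2R\}$. So there are $O(\log(R+2))$ halvings, and always $\lambda>1/(8(R+2)^2)$.

Directly after a halving, the proximity is at most $2+\|z-\hat z\|\le R+3$. By Lemma 7, the subsequent values of $D$ decrease geometrically. The calls of Accelerate for one value of $\lambda$ thus take $O((R+2)^{2/3}\log(R+2))$ iterations in total. It remains to use $R\le28\kappa+60$. □

### 4.4 The cost of a main iteration

For a main iteration that starts with parameter $\mu$, define

$$\Lambda(\mu)=\min_{\mathcal P}\sum_{I\in\mathcal P}(1+\kappa(I))^{2/3},$$

where $\mathcal P$ ranges over the partitions of $[0,K]$ into blocks. This quantity depends only on the central path.

**Lemma 9** *A main iteration ends in $\mathcal N(\mu/2)$ after $O(\min\{\sqrt n,\ \Lambda(\mu)\log^3n\})$ iterations.*

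*Proof* By Lemma 8 and induction, every run starts and ends in the neighborhoods belonging to the endpoints of its block.

A block of level 0 has $\kappa(I)\le n/(4K^2)\le1/4$ by Lemma 2. Level 0 therefore uses $O(1)$ iterations for each value of $j$, and $O(K)$ in total. It receives at least half of all iterations, and $K<2\sqrt n$. This proves the first bound.

Now fix a partition $\mathcal P$ and a block $I=[j_1,j_2]\in\mathcal P$. While $j_1\le j<j_2$, the run on $I$ is open and is not replaced. Every cycle that begins and ends with $j$ in this range advances that run. Since $\kappa(I)\le n/4$, Lemma 8 shows that $O((1+\kappa(I))^{2/3}\log^2n)$ cycles begin in this range. A cycle has at most $2\ell=O(\log n)$ iterations. Summing over $I\in\mathcal P$ proves the second bound. □

## 5 Iteration bound

For $0<\epsilon<(x^0)^Ts^0$, let

$$L=\Big\lceil\log_2\frac{9(x^0)^Ts^0}{4\epsilon}\Big\rceil,\qquad\mu_k=2^{-k}\mu^0.$$

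We can now state the main result.

**Theorem 1** *Let $(x^0,s^0)\in\mathcal N(\mu^0)$, where $\mu^0=(x^0)^Ts^0/n$. The algorithm of Fig. 2 returns a strictly feasible pair with $x^Ts\le\epsilon$ after*

$$O\Big(\sum_{k=0}^{L-1}\min\big\{\sqrt n,\ \Lambda(\mu_k)\log^3n\big\}\Big)$$

*iterations. Moreover, $\Lambda(\mu_k)\le(1+\kappa(\mu_k,\mu_{k+1}))^{2/3}$.*

*Proof* After $k$ main iterations the current pair lies in $\mathcal N(\mu_k)$. Its duality gap is at most $(\sqrt n+\frac12)^2\mu_k\le\frac94n\mu_k$. Hence there are at most $L$ main iterations, and Lemma 9 bounds the cost of each. The last claim follows by taking $\mathcal P=\{[0,K]\}$. □

The first term of the minimum recovers the order of the bound of Darvay et al. (2019) for every problem. The second term gives the following improvements. The algorithm needs none of the parameters in them.

**Corollary 1** *Assume the hypotheses of Theorem 1, and let $\Gamma,B,M\ge1$.*

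*(i) If $\Gamma(\mu_k,\mu_{k+1})\le\Gamma$ for $0\le k<L$, then the number of iterations is*

$$O\big((n\Gamma)^{1/3}L\log^3n\big).$$

*The same holds if each of these halvings satisfies the mean-square condition $\|\xi\|^2+\|\sigma\|^2\le n\Gamma$ instead.*

*(ii) If each of these halvings has a partition into at most $B$ blocks with $\Gamma(I)\le\Gamma$, then the number of iterations is $O((nB\Gamma)^{1/3}L\log^3n)$.*

*(iii) If $x(\mu_k)\le Mx^0$ and $s(\mu_k)\le Ms^0$ for $0\le k\le L$, then the number of iterations is*

$$O\Big(\big(nM^2(x^0)^Ts^0/\epsilon\big)^{1/3}\log^3n\Big).$$

*Proof* In both cases of (i), Lemma 2 gives $\kappa(\mu_k,\mu_{k+1})^2\le n\Gamma$.

In (ii) we may assume $B\le K<2\sqrt n$. A block of length $hK$ contributes at most $1+(n\Gamma)^{1/3}h^{2/3}$ to $\Lambda$, by Lemma 2. The values $h$ sum to 1, so Hölder's inequality gives

$$\Lambda(\mu_k)\le B+(nB\Gamma)^{1/3}=O((nB\Gamma)^{1/3}).$$

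In (iii) we use $x^0s^0\le\frac94\mu^0e$ to obtain

$$\frac{x(\mu_{k+1})}{x(\mu_k)}=\frac{x(\mu_{k+1})s(\mu_k)}{\mu_k}\le\frac94M^22^ke,$$

and likewise for $s$. Thus $\Lambda(\mu_k)=O((nM^22^k)^{1/3})$, and we sum the geometric series. □

## 6 A family of test problems

We report no computational experiments. Instead, we prove that the improvement cannot be obtained by choosing better step lengths inside the small neighborhood. As in Deza et al. (2008), the example uses repeated variables to make the central path turn many times.

**Proposition 1** *For infinitely many $n$ there is an LO problem with $m=n/2$ that has the following properties.*

*(i) Started at the 1-center, the algorithm reaches $\mathcal N(1/2)$ in $O(n^{1/3}\log^4n)$ iterations.*

*(ii) Let $(x^\tau,s^\tau)$, $\tau\in[0,1]$, be a continuous polygonal curve with $(x^\tau,s^\tau)\in\mathcal N(\mu(\tau))$, where $\mu(\tau)$ is continuous, $\mu(0)=1$ and $\mu(1)=1/2$. Then the curve has $\Omega(\sqrt n/\log n)$ segments.*

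*Proof* **Construction.** Let $J\ge2$. For $1\le j\le J$ put $C_j=10+2(J-j)$ and $n_j=4^{J-j}$. Put $\gamma=4C_1$ and $n_0=\gamma^2n_1$. The variables form groups $0,\dots,J$, where group $j$ has size $2n_j$. Then $2n_0\le n\le3n_0$, $\gamma=O(\log n)$ and $2^{J-1}=\sqrt{n_0}/\gamma=\Omega(\sqrt n/\log n)$.

Let $f_j$ be the normalized indicator vector of group $j$. Let $g_j$ be obtained from it by changing the sign on half of the group. Choose a symmetric orthogonal matrix $Q$ of trace zero that exchanges $f_j$ and $g_{j+1}$, with indices taken modulo $J+1$. Let $A$ have full row rank and null space $\{u:Qu=u\}$.

Let $c$ equal $\theta_j/2$ on group $j$, where $\theta_0=7/4$, $\theta_J=0$, and $\theta_j=1+C_j/2$ otherwise. Put $b=Ac$. As in (2), the linear constraints are equivalent to $x-s=Q(x+s-2c)$.

**The central path.** Write $\varphi_\mu(t)=\sqrt{t^2+4\mu}$. We look for a center with $x-s=\sum_j\sqrt{2n_j}\,a_jg_j$ and $x+s=\varphi_\mu(x-s)$. The constraints become

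$$a_1=\gamma\big(\varphi_\mu(a_0)-\tfrac74\big),\qquad a_{j+1}=2\varphi_\mu(a_j)-C_j-2\quad(1\le j<J),\qquad a_0=\frac{\varphi_\mu(a_J)}{2^{J-1}\gamma}.\tag{7}$$

Let $\mu\in[\frac12,1]$ and $a_0\in[0,\frac12]$, and compute $a_1,\dots,a_J$ from (7). Then $|a_1|\le2\gamma/5$ and $|a_{j+1}|\le\max\{2|a_j|,C_1+2\}$. Hence

$$|a_j|\le\tfrac25\,2^{j-1}\gamma\qquad(1\le j\le J).\tag{8}$$

Since $\gamma\ge40$, the last expression in (7) again lies in $[0,\frac12]$. The intermediate value theorem gives a solution of (7). The problem is therefore strictly feasible, this solution is its $\mu$-center, and the $a_j$ are continuous in $\mu$.

At $\mu=1$ we have $\varphi_\mu(a_0)\ge2$, so $a_1\ge C_1$. At $\mu=\frac12$ we have $\varphi_\mu(a_0)\le\frac32$, so $a_1\le-C_1$. Moreover, (7) shows that for $1\le j<J$,

$$|a_j|\ge C_j\ \Rightarrow\ a_{j+1}\ge C_{j+1},\qquad a_j=0\ \Rightarrow\ a_{j+1}\le-C_{j+1}.\tag{9}$$

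**Proof of (i).** The variables in group $j$ take the values $\frac12(\varphi_\mu(a_j)\pm a_j)$. Their product is $\mu$, and the larger value lies in $[|a_j|,|a_j|+1]$. We compare $\mu=1$ with $\mu=\frac12$.

The ratios $\xi_i,\sigma_i$ are $O(1)$ in group 0, and $O(\gamma^2)$ in group 1 by (8). For $j\ge2$, (9) gives $a_j\ge C_j$ at both endpoints. The same variable of each pair is then the larger one at both endpoints, and by (8) the ratios are at most $2^{j-1}\gamma$. Lemma 2 yields

$$\kappa(1,\tfrac12)^2=O\Big(n_0+n_1\gamma^4+\sum_{j=2}^Jn_j4^j\gamma^2\Big)=O(n\log^2n).$$

Lemma 9, with the partition $\{[0,K]\}$, proves (i).

**Proof of (ii).** By (9) and continuity, each crossing of $[-C_j,C_j]$ by $a_j$ produces two crossings of $[-C_{j+1},C_{j+1}]$ by $a_{j+1}$. So $a_J$ crosses $[-10,10]$ at least $2^{J-1}$ times, in alternating directions, as $\mu$ decreases from 1 to $\frac12$.

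The variable $x_i(\mu)=\frac12(\varphi_\mu(a_J)+a_J)$ thus alternates between values at least $10$ and values at most $1/10$. Consider the first times at which $\mu(\tau)$ reaches the corresponding parameters. By Lemma 1, at these times $x_i^\tau$ alternates between values at least $5/8$ and values at most $2/5$. A coordinate is monotone on each segment, so there are at least $2^{J-1}$ segments. □

Part (ii) covers every method that halves the duality gap along segments contained in the usual neighborhood $\|xs-\mu e\|\le\mu/2$, $\mu=x^Ts/n$. This holds however its directions and step lengths are chosen.

## 7 Conclusions and future research

We proposed a PC IPA whose cost can be bounded through selected centers alone, regardless of how the central path turns between them. Under the assumptions of Darvay et al. (2019), it retains their bound $O(\sqrt n\,L)$. When the growth factor per halving is at most $\Gamma$, the bound becomes $O((n\Gamma)^{1/3}L\log^3n)$. Proposition 1 shows that the method can beat every polygonal path in the small neighborhood by a power of $n$.

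We did not lower the worst-case order over all LO problems. For example, Corollary 1(i) gives no gain when $\sqrt n$ variables each grow by a factor $\sqrt n$ in every halving. Further questions are whether the logarithmic factors can be removed, whether $n$ can be replaced by the rank in the cube-root bound, and whether the method extends to sufficient linear complementarity problems.
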